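\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Share}{\textsc{Share}}
\newcommand{\protocol}[4]{\begin{figure}[htbp]\centering
\fbox{\begin{minipage}{0.85\textwidth}
\begin{center}\textbf{#1}\end{center}\small #4
\end{minipage}}\caption{#2}\label{#3}\end{figure}}

\begin{document}
\title{On Two-Round Secure Computation in the Shuffle Model:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the shuffle model, parties communicate through a channel that publishes their messages in random order. Beimel, Haitner, Nissim, and Stemmer [TCC 2020] proved that two rounds in this model suffice to compute any function with statistical security against a semi-honest minority, at a cost polynomial in its formula size. Their proof emulates private channels and then invokes the two-round protocol of Applebaum, Brakerski, and Tsabary [TCC 2018].

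We give a short, self-contained proof of the same theorem that needs no two-round protocol for private channels. The shuffle can publish a Shamir share minus a pad chosen by the share's recipient. The recipient knows the pad beforehand, so it can share functions of the pad \emph{in the same round}. Consequently, any number of successive multiplications fit into the first round, and the second round is just an addition. The proof uses only polynomial interpolation and elementary matrix algebra.
\end{abstract}

\noindent\textbf{Keywords:} Shuffle Model, Secure Multiparty Computation, Round Complexity

\section{Introduction}

The shuffle model offers its participants a single service: it pools their messages and hides who sent which. It became a standard setting for distributed differential privacy following~\cite{Bittau,Erlingsson,Cheu}. Its use in secure computation goes back to Ishai, Kushilevitz, Ostrovsky, and Sahai~\cite{IKOS}, who obtained one-round protocols for addition and for key agreement.

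Beimel, Haitner, Nissim, and Stemmer~\cite[Theorem 3.4]{BHNS} showed that two rounds are enough for every finite function. Their protocol has privacy error $\gamma$ against any semi-honest minority of the $n$ parties, and its complexity is polynomial in $n$, the formula size, and $\log(1/\gamma)$. The proof has two layers. The first builds a one-round private channel from key agreement and the leftover hash lemma. The second runs, over these channels, the two-round protocol of Applebaum, Brakerski, and Tsabary~\cite{ABT}. Most of the difficulty is in the latter protocol, which settled a long-standing open question.

The simplest replacement for the second layer that we know of is due to Lin, Liu, and Wee~\cite{LLW}. They encode the formula by polynomials of degree three~\cite{IK00,IK02}, reduce degree three to degree two by a multiparty randomized encoding built from a dedicated gadget and secret sharing, and evaluate the result with the BGW protocol~\cite{BGW}. The reduction to degree two is the central step, and it is needed because two rounds of BGW accommodate only one multiplication.

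\subsection{Our results}

We prove the theorem of Beimel et al.\ at full strength, by observing that the limit of one multiplication disappears when the shuffle is used for addition instead of for message transmission. The proof has three steps.

\medskip\noindent\textbf{One-round addition.}
In Section~\ref{sec:add} we implement addition by a binary version of the protocol of~\cite{IKOS}. Its security follows from exchanging one bit between two honest parties.

\smallskip\noindent\textbf{Successive multiplications in a single round.}
Section~\ref{sec:mult} contains the main idea. Each Shamir share is delivered in the form $c_j+u_j$, where $c_j$ is public and $u_j$ was chosen in advance by party $P_j$. The product of two shared secrets is then
\[
\sum_j\lambda_j(c_j+u_j)(c'_j+u'_j),
\]
where the $\lambda_j$ are interpolation coefficients. This is a public linear combination of the values $1,u_j,u'_j,u_ju'_j$. Like the original secrets, each of these values is known to some party before the round starts, so it can be multiplied again in that same round. Apart from efficiency, this already proves the theorem.

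\smallskip\noindent\textbf{Efficiency for formulas.}
In Section~\ref{sec:mpc} we bound the cost using a variant of the degree-three encoding of Ishai and Kushilevitz~\cite{IK02}, which we prove in full. We then derive the statements for randomized functionalities and for differential privacy.

\medskip
Compared with the combination of~\cite{BHNS} and~\cite{LLW}, we keep Shamir sharing and the degree-three encoding. The reduction to degree two and the subsequent BGW evaluation are together replaced by the identity above. Key agreement, the Chernoff bound, and the leftover hash lemma are replaced by the bit exchange. The saving is specific to the shuffle: we do not reprove the theorem of~\cite{ABT} for private channels. Nor do we revisit the separation results of~\cite{BHNS}.

\subsection{Other related work}

Our ingredients are classical. Adding by shuffling additive shares is from~\cite{IKOS}, and the variant in which shares are shuffled separately by index appears in Balle et al.~\cite{BBGN}. The symmetry between two differing bits is also what protects the key exchange of~\cite{IKOS,BHNS}. Multiplying Shamir shares~\cite{Shamir} and sharing again is the method of~\cite{BGW,GRR}, and expanding a product around public masked values is Beaver's technique~\cite{Beaver}. The encoding of Section~\ref{sec:mpc} is that of~\cite{IK02} rewritten as a linear system, and it masks a matrix as in Bar-Ilan and Beaver~\cite{BB}. Our contribution is the observation that, with pads chosen by the recipients, all levels of sharing can run simultaneously. We are not aware of an earlier proof along these lines.

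Garg, Ishai, and Srinivasan~\cite{GIS} gave another two-round protocol for private channels, with complexity exponential in $n$. Halevi et al.~\cite{HIKR} studied computation from a single call to an addition oracle, under the name additive randomized encodings. Bitansky et al.~\cite{BEGI} constructed statistical encodings of this kind for all functions, which gives one-round shuffle protocols that are private against the evaluator. That guarantee differs from the one considered here. After a single round, a coalition can replace its own messages and evaluate the function on other inputs of its choice.

\section{Preliminaries}

\subsection{The communication model}

There are $n$ parties $P_1,\dots,P_n$. Each has an input and private coins, all tossed at the outset. In a round of a \emph{shuffle protocol}, each party submits a fixed number of messages, and everyone receives all the submitted messages in uniformly random order.

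Fix a field $\F$ of characteristic two with $n<|\F|\le 2n$. Its elements are written as bit strings, so that addition is bitwise XOR. As an intermediate model we use \emph{addition protocols}. A round of such a protocol consists of a fixed number of sums, evaluated in parallel. Every party contributes an element of $\F$ to each sum, and only the totals are announced.

In both models, the \emph{view} of a coalition $\calC$ comprises its inputs, its coins, and everything announced. Parties outside $\calC$ are \emph{honest}.

\subsection{Security against a semi-honest minority}

Throughout, $t=\lfloor (n-1)/2\rfloor$. We use the security notion of~\cite{BHNS}.

\begin{definition}
A protocol \emph{$\gamma$-securely computes} a (possibly randomized) functionality $f$ if there is a simulator $\mathrm{Sim}$ with the following property. For every input $x$ and every coalition $\calC$ of at most $t$ parties, the view of $\calC$ together with the honest parties' outputs is within statistical distance $\gamma$ of
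\[
\bigl(\mathrm{Sim}(\calC,x_\calC,y_\calC),\,y_{\overline{\calC}}\bigr),\qquad\text{where } y\leftarrow f(x).
\]
Security is \emph{perfect} if $\gamma=0$. When $f$ has a single output, all parties receive it.
\end{definition}

\subsection{Formulas and interpolation}

Inputs come from a finite set $\calX$ of bit strings. Formulas are Boolean, with gates of fan-in at most two. Every such gate can be written with $\wedge$, $\oplus$, and constants, using each argument at most once. At a constant-factor cost in size, we therefore assume that every gate is $\wedge$ or $\oplus$ and every leaf is an input bit or a constant. On $\{0,1\}\subseteq\F$ these gates are the field operations.

Fix distinct nonzero $\alpha_1,\dots,\alpha_n\in\F$. We use two consequences of Lagrange interpolation.
\begin{enumerate}
\item There are $\lambda_1,\dots,\lambda_n\in\F$ such that $p(0)=\sum_j\lambda_jp(\alpha_j)$ for every polynomial $p$ of degree less than $n$.
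\item If $p$ is uniform among the polynomials of degree at most $t$ with a given value at $0$, then any $t$ of the values $p(\alpha_j)$ are uniform and independent.
\end{enumerate}

\section{A Direct Two-Round MPC Protocol}

We first show that a round of the shuffle implements a round of addition. We then compute polynomials with two rounds of addition, and finally pass from polynomials to formulas.

\subsection{A one-round protocol for addition}\label{sec:add}

Each party splits each bit of its summands into $k$ random bits and submits them with labels, as described in Figure~\ref{fig:add}.

\protocol{Protocol \textsc{Add}}{One round of addition from one round of the shuffle.}{fig:add}{
\textbf{Inputs:} Each $P_i$ holds a bit string $z_i$, the concatenation of its summands for this round. The security parameter is $k$.
\begin{enumerate}
\item For every position $h$, party $P_i$ picks a uniform string $\sigma\in\{0,1\}^k$ of parity $z_i[h]$ and submits the $k$ messages $(h,1,\sigma_1),\dots,(h,k,\sigma_k)$.
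\item Bit $h$ of the total is the XOR of the last entries of all messages that start with $h$.
\end{enumerate}}

\begin{lemma}\label{lem:add}
Let $\Pi$ be an addition protocol that computes $f$ with perfect security and announces $L$ bits in all. Replacing each round by Protocol \textsc{Add} gives a shuffle protocol with the same outputs that $(nL2^{1-k})$-securely computes $f$.
\end{lemma}

\begin{proof}
Protocol \textsc{Add} always returns the correct totals, so the outputs are unchanged.

For security, first consider one position and two parties, whose strings $\sigma,\sigma'$ have parities $\beta,\beta'$. If $\sigma\ne\sigma'$, exchange their bits at the first index where they differ. This operation is its own inverse, flips both parities, and preserves the multiset of messages. It is thus a bijection between the pairs of distinct strings with parities $(\beta,\beta')$ and those with parities $(\beta\oplus1,\beta'\oplus1)$. In either case each pair has probability $4^{1-k}$, and $\Pr[\sigma=\sigma']\le2^{1-k}$. Hence \emph{flipping the input bits of both parties changes the distribution of the multiset of their messages by at most $2^{1-k}$.}

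The simulator for a coalition $\calC$ starts by simulating a view of $\calC$ in $\Pi$. This view determines the totals and the coalition's summands, and so also the sums of the honest summands. The simulator assigns the latter to one honest party $P^*$, assigns zeros to the other honest parties, runs \textsc{Add} for each round, and outputs the resulting view of $\calC$.

Since $\Pi$ is perfectly secure, we may assume that the simulator starts from the view in a real execution of $\Pi$. Fix all coins of that execution. This fixes the outputs and the summands of all rounds. The real summands turn into the simulated ones by at most $nL$ double flips: whenever an honest party other than $P^*$ has a $1$, flip it together with the corresponding bit of $P^*$. The coalition's view depends on the honest parties' strings only through the multiset of their messages, so each double flip changes its distribution by at most $2^{1-k}$.
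\end{proof}

\subsection{A two-round protocol for polynomials}\label{sec:mult}

We now work with addition protocols. The aim of the first round is to bring each output into the following form.

\begin{definition}
A value in $\F$ is \emph{local} if it is a function of the input and coins of one designated party, its \emph{owner}. A value is \emph{ready, with $T$ terms}, if it is expressed as $\sum_{h=1}^T\mu_ha_h$, where each $a_h$ is local and each $\mu_h$ is a function of the totals announced in the first round.
\end{definition}

A ready value can be announced by one sum in the second round, to which each party contributes the sum of the terms it owns. To make products ready we use Protocol \Share, described in Figure~\ref{fig:share}.

\protocol{Protocol $\Share(a)$}{Shamir sharing with pads chosen by the recipients.}{fig:share}{
\textbf{Input:} A local value $a$. Every execution uses fresh coins.
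\begin{enumerate}
\item The owner of $a$ picks a uniform polynomial $p$ of degree at most $t$ with $p(0)=a$.
\item Each party $P_j$ picks a uniform \emph{pad} $u_j\in\F$.
\item For each $j$, a first-round sum announces $c_j=p(\alpha_j)-u_j$. The owner supplies the first term, $P_j$ supplies the second, and all others contribute $0$.
\end{enumerate}}

Let $a$ and $b$ be local, and execute $\Share(a)$ and $\Share(b)$, marking the variables of the second execution with primes. The polynomial $pp'$ has degree at most $2t<n$, so
\begin{equation}\label{eq:product}
ab=\sum_{j=1}^n\lambda_j(c_j+u_j)(c'_j+u'_j)
  =\sum_{j=1}^n\lambda_j\bigl(c_jc'_j\cdot 1+c'_j\cdot u_j+c_j\cdot u'_j+u_ju'_j\bigr).
\end{equation}
The values $1,u_j,u'_j,u_ju'_j$ are local, with owner $P_j$. Thus $ab$ is ready, with $4n$ terms. Being local, these $4n$ values are themselves valid inputs to \Share, which lets us iterate.

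\begin{theorem}\label{thm:poly}
Let $g$ be a tuple of polynomials over $\F$ of degree at most $d$, where each variable is held by one party. There is a two-round addition protocol that computes $g$ with perfect security. Its complexity is polynomial in $(4n)^d$ and in the size of $g$ written as a list of monomials.
\end{theorem}

\begin{proof}
We build a list of executions of \Share\ that makes every monomial of $g$ ready. Constants and variables are ready with one term. Suppose that a monomial $w=\sum_h\mu_ha_h$ is ready and $b$ is a variable. For each $h$, append $\Share(a_h)$ and $\Share(b)$ to the list, and substitute~\eqref{eq:product} for $a_hb$ in
\[
wb=\sum_h\mu_h\,(a_hb).
\]
This makes $wb$ ready, with $4n$ times as many terms as $w$. By induction, each monomial takes at most $(4n)^d$ terms and executions. Every coordinate of $g$ is a linear combination of monomials, so it is ready too.

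In the first round the parties run the whole list in parallel. This is possible because every shared value is local and so does not depend on any announcement. In the second round they announce each coordinate of $g$ by one sum. Correctness and the complexity bound follow.

We turn to security. The simulator for a coalition $\calC$ goes through the list in order. It runs $\Share(a)$ if the owner of $a$ is in $\calC$, and $\Share(0)$ otherwise. From each execution it records the coalition's \emph{part}: the totals $c_1,\dots,c_n$, the coalition's pads, and $p$ if the owner is in $\calC$. Finally it appends the value of $g$, which is all that the second round announces.

Consider an execution $\Share(a)$ in the real protocol. Fix the inputs, and condition on the coins of \emph{all} parties in the executions that precede it in the list. This fixes $a$. There are two cases.
\begin{itemize}
\item The owner is in $\calC$. Then $a$ is determined by the coalition's inputs and its earlier parts. The simulator can therefore compute $a$, and it samples the new part exactly as the protocol does.
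\item The owner is honest. Then the at most $t$ values $p(\alpha_j)$ with $P_j\in\calC$ are uniform and independent, and every other $p(\alpha_j)$ is masked by a fresh honest pad. So $c_1,\dots,c_n$ and the coalition's pads are uniform and independent whatever $a$ is, just as in $\Share(0)$.
\end{itemize}
In both cases the conditional distribution of the new part depends only on the coalition's inputs and earlier parts, and it is the distribution that the simulator samples. In particular, sharing an honest pad later in the list reveals nothing further about it. By induction along the list, the real and simulated views are identically distributed.
\end{proof}

Every Boolean function is a polynomial in its input bits. Hence Lemma~\ref{lem:add} and Theorem~\ref{thm:poly} already give a secure two-round shuffle protocol for every finite function.

\subsection{An efficient two-round protocol for formulas}\label{sec:mpc}

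For efficiency we need constant degree. We express the value of a formula through a triangular linear system, and let the parties announce a randomized copy of that system. A matrix is \emph{unitriangular} if it is upper triangular with ones on the diagonal. The $m\times m$ unitriangular matrices over $\F$ form a group. Let $e=(0,\dots,0,1)^{\mathsf T}\in\F^m$.

\begin{lemma}[Variant of~\cite{IK02}]\label{lem:encode}
From a formula of size $s$ for a Boolean function $f$ one can efficiently construct a unitriangular matrix $M=M(x)$ of order $m\le s+1$, with entries affine in the bits of $x$, such that the following holds for every $x$. Let $R$ be a uniform unitriangular matrix, and let $r\in\F^m$ be independent of $R$ and uniform subject to $r[1]=0$. Then
\begin{equation}\label{eq:encode}
\bigl(RM,\;R(Mr+e)\bigr)
\end{equation}
is distributed as $(A,Ay)$, where $A$ is a uniform unitriangular matrix and $y\in\F^m$ is independent of $A$ and uniform subject to $y[1]=f(x)$.
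\end{lemma}

\begin{proof}
Turn the formula into a directed acyclic multigraph with one source and one sink. A leaf becomes an edge labeled by that leaf, $\wedge$ becomes series composition, and $\oplus$ becomes parallel composition. By induction, $f(x)$ is the sum, over all source-to-sink paths, of the product of the labels on the path. The graph is connected and has at most $s$ edges, so it has $m\le s+1$ vertices. Number them topologically, from the source $1$ to the sink $m$. Let $N[v,w]$ be the sum of the labels on the edges from $v$ to $w$, and set $M=I-N$. Since $M^{-1}=I+N+\dots+N^{m-1}$, we have $(M^{-1}e)[1]=f(x)$.

The pair~\eqref{eq:encode} equals $(A,Ay)$ for $A=RM$ and $y=r+M^{-1}e$. These are translates of the independent uniform elements $R$ and $r$, so they have the stated distribution.
\end{proof}

We can now prove the main theorem. The case $q=1$ is~\cite[Theorem 3.4]{BHNS}.

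\begin{theorem}\label{thm:main}
Let $f:\calX^n\to\{0,1\}^q$ be given by formulas of total size $s$, and let $0<\gamma<1$. There is a two-round shuffle protocol that $\gamma$-securely computes $f$ against every coalition of fewer than $n/2$ parties. Its output is always correct, and its complexity is polynomial in $n$, $s$, and $\log(1/\gamma)$.
\end{theorem}

\protocol{Protocol \textsc{Formula}}{A two-round addition protocol for one output bit.}{fig:formula}{
\textbf{Inputs:} Each $P_i$ holds $x_i\in\calX$. Let $M$ be the matrix of Lemma~\ref{lem:encode}.
\begin{enumerate}
\item Each $P_i$ picks a uniform strictly upper triangular matrix $R_i$ and a uniform vector $r_i$ with $r_i[1]=0$. Write $R=I+\sum_iR_i$ and $r=\sum_ir_i$.
\item The parties apply Theorem~\ref{thm:poly}, with inputs $(x_i,R_i,r_i)$, to compute
\[(A,v)=\bigl(RM,\;R(Mr+e)\bigr).\]
\item Everyone outputs $(A^{-1}v)[1]$.
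\end{enumerate}}

\begin{proof}
Suppose first that $q=1$, and consider Protocol \textsc{Formula} in Figure~\ref{fig:formula}. It is correct by Lemma~\ref{lem:encode}. The entries of $(A,v)$ are polynomials of degree at most three in $O(ns^2)$ variables, so its complexity is polynomial in $n$ and $s$.

For security, the simulator picks $(R_i,r_i)$ for the parties in $\calC$, samples $(A,Ay)$ from $f(x)$ as in Lemma~\ref{lem:encode}, and passes these values and $x_\calC$ to the simulator of Theorem~\ref{thm:poly}. At least one party is honest, so in the real protocol $R$ and $r$ are uniform and independent even given the coalition's choices. By Lemma~\ref{lem:encode}, the values passed on therefore have their real joint distribution. The simulator of Theorem~\ref{thm:poly} is perfect on every input, so the whole simulation is perfect.

For $q>1$, use independent $R_i,r_i$ for each output bit and compute all $q$ pairs $(A,v)$ in one application of Theorem~\ref{thm:poly}. The same argument applies. Finally, the addition protocol announces $L=\mathrm{poly}(n,s)$ bits, and Lemma~\ref{lem:add} with $k=1+\lceil\log_2(nL/\gamma)\rceil$ turns it into the required shuffle protocol.
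\end{proof}

\begin{remark}
The protocol uses no public random string, and its result is computed from the shuffle's output alone. An analyzer that sends no messages thus also learns $f(x)$. It may join any coalition without counting toward the threshold, because every view already contains all that it sees.
\end{remark}

A standard reduction extends the theorem to randomized functionalities, and recovers the consequence for differential privacy in~\cite[Corollary 3.6]{BHNS}.

\begin{corollary}
Let $F=(F_1,\dots,F_n)$ be a randomized functionality given by formulas of total size $s$ in the inputs and in a uniform bit string $\rho$, and let $0<\gamma<1$. Then $F$ can be $\gamma$-securely computed by a two-round shuffle protocol of complexity polynomial in $n$, $s$, and $\log(1/\gamma)$. If $F$ is $(\varepsilon,\delta)$-differentially private, then the view of any minority coalition is $(\varepsilon,\delta+(e^\varepsilon+1)\gamma)$-differentially private in the input of each honest party.
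\end{corollary}

\begin{proof}
Each $P_i$ picks uniform strings $\rho_i$ and $\kappa_i$. The parties apply Theorem~\ref{thm:main} to
\[
\bigl(F_i(x;\rho_1\oplus\dots\oplus\rho_n)\oplus\kappa_i\bigr)_{i=1}^n,
\]
which has formulas of total size $O(ns)$, and $P_i$ removes $\kappa_i$ from coordinate $i$. The coalition's strings, the string $\rho=\bigoplus_i\rho_i$, and the honest parties' masked coordinates are uniform and mutually independent. The simulator therefore picks the coalition's strings, masks the coalition's outputs, fills the other coordinates with uniform bits, and calls the simulator of Theorem~\ref{thm:main}. The arguments of this call have their real distribution jointly with the honest outputs, so the error is at most $\gamma$.

For the second claim, let $x,x'$ differ in one honest input. The simulated views $S,S'$ on these inputs result from applying the same randomized map to $F(x)$ and $F(x')$. Hence the real views $V,V'$ satisfy, for every event $E$,
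\[
\Pr[V\in E]\le\Pr[S\in E]+\gamma\le e^\varepsilon\Pr[S'\in E]+\delta+\gamma
\le e^\varepsilon\Pr[V'\in E]+\delta+(e^\varepsilon+1)\gamma.\qedhere
\]
\end{proof}

\end{document}
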